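# The $K$ function of a line of sight through a homogeneous and isotropic random set

Claude

*Autonomous unpublished manuscript*

**Abstract:** Absorber catalogs are analyzed as stationary point processes on $\mathbb R$, but they arise by passing lines through a universe that is assumed homogeneous and isotropic. This work asks which point processes can arise in that way. Suppose a stationary, isotropic random set in $\mathbb R^d$, $d\ge2$, meets a line in a point process with positive intensity and finite second moments. If the set has $\sigma$-finite surface area, the variance of the number of events on a segment is at least a constant times its length, so the process is never hyperuniform. Its spectral density is also positive at every frequency, unless the set is essentially a union of hyperplanes. No smoothness, mixing or ergodicity is assumed. A uniform version of the bound excludes all sufficiently regular gamma renewal processes of integer shape. For Borel sets of unrestricted area, these constraints disappear. Every stationary renewal process with a positive continuous waiting time density occurs exactly. So does every reversible factor of a Poisson process, once its events receive arbitrarily small independent uniform displacements.

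**Key words:** Reduced second moment function; line transect; hyperuniformity; stereology; Venetian blind construction

**AMS subject classifications:** Primary 60D05; secondary 60G55, 62M30, 28A75.

## 1. *Introduction*

The reduced second moment function $K$ of a stationary point process on $\mathbb R$ determines how variable its counts are. If the intensity is $\lambda$ and $N(L)$ is the number of events in $[0,L]$, then

$$V(L)=\operatorname{var}N(L)=\lambda L+\lambda^2\int_0^L\{K(t)-2t\}\,dt. \tag{1}$$

A Poisson process has $V(L)=\lambda L$. At the regular extreme are the processes with $V(L)=o(L)$, which Torquato and Stillinger (2003) call hyperuniform.

Stein, Quashnock and Loh (2000) estimate $K$ from absorbers detected along lines of sight to quasars. They treat the data as an arbitrary stationary process on $\mathbb R$, and they find that their modified edge corrections tend to gain most when the process is regular. However, the cosmological principle says more than stationarity along one line: the process must be a section of a single homogeneous and isotropic structure in space. How regular such a section can be has mattered before. Broadhurst, et al. (1990) reported nearly periodic concentrations of galaxies in a pencil beam, and Coles (1990) considered whether the walls of a random tessellation could produce them. Moreover, standard cosmological models are hyperuniform in three dimensions (Gabrielli, Joyce and Sylos Labini 2002).

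For a scalar density field the matter is simple. The spectrum along a line is an integral of the spatial spectrum over all higher frequencies, so any small-scale structure adds noise at low frequencies (Kaiser and Peacock 1991). The rotation averages of Beck (1987) rest on a similar positivity. This argument does not apply to crossings of walls. A line weights a piece of wall according to its orientation, so each direction samples a different field. The weight vanishes for walls parallel to the line, which are just the ones whose high frequencies would supply the noise.

The earlier results that we know require a special model. Davidson (1974) and Krickeberg (1974) treat second moments for processes of complete lines. Ambartzumian (1990) studies sections of polygonal patterns under independence assumptions. Lachièze-Rey (2022) proves a linear lower bound on the variance for zeros of nondegenerate stationary Gaussian processes. This work gives results that require no model.

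Section 2 describes the setting. Section 3 derives the spectrum of a line section of a random surface. It also shows that a small value of the spectral density, at even one frequency, forces the sections along nearby parallel lines to be very close.

Section 4 combines this inequality with the fact that counts are integers. The result is that no section of a stationary, isotropic surface is hyperuniform, and that hyperuniform second moments cannot even be approached.

Section 5 shows that the obstruction comes from surface area. When sets of non-$\sigma$-finite area are allowed, a large class of laws occurs exactly, and every reversible law with finite second moments is a limit of laws that occur. Section 6 applies these results to the models used for the absorber catalog. The proofs of the theorems are in the appendix.

## 2. *Absorbers and transects*

We represent the absorbing matter by a random set $\Xi\subset\mathbb R^d$, $d\ge2$. Formally, the group generated by translations and rotations acts in a Borel, measure-preserving way on a standard probability space $\Omega$, and $\Xi$ is a Borel subset of $\Omega\times\mathbb R^d$ whose sections satisfy $\Xi(g\xi)=g\Xi(\xi)$. We call such a set *motion invariant*, and *ergodic* if the translations act ergodically.

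The *transect* of $\Xi$ is its intersection with a fixed line, viewed as a subset of $\mathbb R$. Its law does not depend on the line. Since a rotation can reverse a line, the transect is stationary and *reversible*, meaning invariant in law under $s\mapsto-s$.

We call a motion invariant set a *surface* if every realization has $\sigma$-finite $(d-1)$-dimensional Hausdorff measure and its transect has $\lambda>0$ and $EN(1)^2<\infty$. Subject to these moment conditions, examples include tessellation walls, systems of thin disks, boundaries of convex bodies and regular level sets of random fields. Deterministic periodic patterns of these kinds, placed in a uniformly random position and orientation, are also included.

We use three facts from Federer (1969, 3.2.22, 3.2.26 and 3.3.13): the coarea formula, Crofton's formula and the Besicovitch–Federer theorem. By the last, each realization of a surface is the union of a countably rectifiable set and a set that almost every line misses. By Crofton's formula, the rectifiable part almost surely has locally finite area. We call the surface *flat* if this part is almost surely a locally finite union of hyperplanes, up to a set of area 0.

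## 3. *Methodology*

Let $\Xi$ be a surface. Fix a two-dimensional plane and identify it with $\mathbb R^2$. Write $e_u=(\cos u,\sin u)$ and $e_u^\perp=e_{u+\pi/2}$. Let $M_{u,y}$ be the counting measure of $\{s:se_u+ye_u^\perp\in\Xi\}$, and let $m_u$ be the measure $M_{u,y}(ds)\,dy$ on the plane.

Almost every plane cuts the rectifiable part of a realization in a rectifiable set of locally finite length. Let $\theta(x)\in\mathbb R/\pi\mathbb Z$ be the tangent angle of this set, and let $\mu$ be the image of its length measure under $x\mapsto(x,\theta(x))$. The coarea formula gives, for almost every $u$,

$$m_u(dx)=\int|\sin(\theta-u)|\,\mu(dx,d\theta). \tag{2}$$

By invariance and Fubini's theorem, a Radon measure $\mu$ satisfying (2) exists almost surely in our fixed plane, and (2) holds almost surely for each fixed $u$.

Now $|\sin t|=\sum_{j\in\mathbb Z}c_je^{2ijt}$ with $c_j=2/\{\pi(1-4j^2)\}$. Hence

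$$m_u=\sum_jc_je^{-2iju}\mu_j,\qquad \mu_j(dx)=\int e^{2ij\theta}\mu(dx,d\theta).$$

No $c_j$ vanishes, so $\mu$ is a measurable function of the transects, and it is motion invariant.

We first bound the spectra of the $\mu_j$. Since $|\sin|+|\cos|\ge1$, we have $|\mu_j|\le\mu_0\le m_0+m_{\pi/2}$. For $r\le1$, placing $\lfloor1/r\rfloor$ disjoint intervals of length $r$ in $[0,1]$ gives $EN(r)^2\le2rEN(1)^2$. By the Cauchy–Schwarz inequality,

$$E\mu_0([0,r]^2)^2\le4r^2EN(r)^2\le8r^3EN(1)^2. \tag{3}$$

The Bochner–Schwartz theorem therefore provides uncentered cross-spectral measures $\sigma_{jl}$ with
$$E\mu_j(f)\overline{\mu_l(f)}=\int|\hat f|^2d\sigma_{jl},\qquad \hat f(k)=\int e^{ik\cdot x}f(x)\,dx.$$
Put $w_j=(1+|j|)^{-5/4}$ and $\sigma=\sum_jw_j\sigma_{jj}$. If $f$ is the indicator of $[0,r]^2$, then $|\hat f(k)|\ge r^2/2$ for $|k|\le1/r$. Thus (3) implies

$$\sigma\{|k|\le R\}\le CR\,EN(1)^2\qquad\text{for }R\ge1. \tag{4}$$

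For $\sigma$-almost every $k$, the densities $b_{jl}=d\sigma_{jl}/d\sigma$ form a nonnegative definite matrix with $\sum_j w_jb_{jj}=1$. The associated seminorm satisfies
$$\|z\|_k\le\sum_j|z_j|b_{jj}^{1/2}\le\Big(\sum_j|z_j|^2/w_j\Big)^{1/2}.$$
The spectral measure of $m_u$ is $a(k,u)\sigma(dk)$, where $a(k,u)=\|(c_je^{-2iju})_j\|_k^2$. Since $\sum_j c_j^2(1+|j|)^{3/2}/w_j<\infty$, there is an absolute constant $C$ with

$$a(k,u)\le C,\qquad |a(k,u)^{1/2}-a(k,u')^{1/2}|\le C|u-u'|^{3/4}. \tag{5}$$

For real $\phi\in C_c^\infty(\mathbb R)$, let $Z(y)=M_{u,y}(\phi)$. This process is stationary and measurable, hence mean square continuous, and $\int Z(y)\psi(y)\,dy=m_u(\phi\otimes\psi)$. Its spectral measure is therefore the image of $|\hat\phi(k\cdot e_u)|^2a(k,u)\sigma(dk)$ under $k\mapsto k\cdot e_u^\perp$. By isotropy this image does not depend on $u$, so we may average it over $u\in[0,2\pi)$.

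For $|k|>|\omega|$, let $u_\pm(k,\omega)$ be the two solutions of $k\cdot e_u=\omega$. Changing variables from $u$ to $\omega$ for $k\ne0$, and subtracting the squared mean, gives

$$\operatorname{var}Z(0)=v|\hat\phi(0)|^2+\frac1{2\pi}\int|\hat\phi(\omega)|^2S(\omega)\,d\omega, \tag{6}$$

where $v$ is a constant and

$$S(\omega)=\int_{|k|>|\omega|}\frac{a(k,u_+)+a(k,u_-)}{(|k|^2-\omega^2)^{1/2}}\,\sigma(dk). \tag{7}$$

Equation (6) identifies the Bartlett spectrum of the transect. It follows that $v\ge0$ and that (6) also holds for indicators of intervals. By Fatou's lemma, the spectral density $S:\mathbb R\to[0,\infty]$ is lower semicontinuous. We always use the version (7).

**Proposition 1.** *For a surface, any $\omega_0\in\mathbb R$ and $|h|\le1$,*

$$E\{Z(h)-Z(0)\}^2\le C\{S(\omega_0)+|h|^{3/2}\}, \tag{8}$$

*where $C$ depends only on $\phi$ and on upper bounds for $|\omega_0|$ and $EN(1)^2$.*

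To see this, note that the left side is at most

$$C\int\min(1,h^2|k|^2)\int_0^{2\pi}|\hat\phi(k\cdot e_u)|^2a(k,u)\,du\,\sigma(dk).$$

The region $|k|\le2|\omega_0|+1$ contributes $O(h^2)$. Outside it, the directions $u_\pm(k,\omega_0)$ make angles between $\pi/3$ and $2\pi/3$ with $k$. Every $u$ is then within $\pi|k\cdot e_u-\omega_0|/|k|$ of one of them, so (5) gives

$$a(k,u)\le2a(k,u_+)+2a(k,u_-)+C\{(1+|k\cdot e_u|)/|k|\}^{3/2}.$$

Because $\hat\phi$ decays rapidly, $\int|\hat\phi(k\cdot e_u)|^2(1+|k\cdot e_u|)^{3/2}du\le C/|k|$. By (7), the first two terms contribute at most $CS(\omega_0)$. The third contributes at most
$$C\int_{|k|\ge1}\min(1,h^2|k|^2)|k|^{-5/2}\sigma(dk),$$
which is $O(|h|^{3/2})$ by (4) and summation over dyadic annuli. This proves (8).

## 4. *Theory when the absorbers are surfaces*

What matters in (8) is that the exponent $3/2$ exceeds 1. When a line moves sideways by $h$, edges, junctions and tangencies should create or destroy events with probability of order at least $h$. If $S(\omega_0)=0$, there is no room for any of them. The appendix makes this precise without any smoothness assumption.

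**Theorem 1.** *Let $\Xi$ be a surface in $\mathbb R^d$, $d\ge2$.*

*(a) Unless $\Xi$ is flat, $S(\omega)>0$ for every $\omega$. Consequently $S$ is bounded away from 0 on bounded sets.*

*(b) Whether or not $\Xi$ is flat, there is a $c>0$ such that $V(L)\ge c\lambda L$ for all $L>0$. Equivalently,*

$$\frac1L\int_0^L\{K(t)-2t\}\,dt\ge-\frac{1-c}{\lambda}\qquad\text{for all }L>0.$$

The exception in (a) is needed. Equally spaced parallel hyperplanes with a uniformly random orientation and position meet a line in a lattice of random spacing. Its spectral density tends to 0 at the origin, and (b) holds because $v>0$.

The constant in Theorem 1 depends on $\Xi$. The next result gives a constant that does not, for transects that stay less variable than Poisson over a long enough range of scales.

**Theorem 2.** *For every $t\ge1$ and $\eta\in(0,1)$ there are $T>t$ and $c>0$, depending only on $t$ and $\eta$, with the following property. If a surface, in any dimension $d\ge2$, satisfies*

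$$V(L)\le(1-\eta)\lambda L\qquad\text{for }t\le\lambda L\le T,$$

*then $S(\omega)\ge c\lambda$ for $|\omega|\le\lambda$, and $V(L)\ge c\lambda L$ for all $L>0$.*

In particular, the variance function of a hyperuniform process is not a pointwise limit of variance functions $V_n$ of surfaces with the same intensity. Indeed, $V_n(L)+\lambda^2L^2$ is increasing and the limit is continuous, so the convergence would be locally uniform. Theorem 2, with $\eta=1/2$ and $t$ large, would then apply to all large $n$ and bound the limit below by $c\lambda L$.

## 5. *Theory for general absorbers*

One might expect the results of Section 4 to follow from motion invariance alone. This section shows that they do not.

Let $\Pi$ be a unit rate Poisson process on $\mathbb R\times(0,\infty)$. We refer to the two coordinates of a point as its location and height, and we give each point an independent uniform label. A simple stationary point process on $\mathbb R$ is *codable* if it has the law of $\Phi(\Pi)$ for a Borel map $\Phi$ that commutes with translations on an invariant set of probability 1. It is *symmetrically codable* if $\Phi$ can be chosen to commute with $s\mapsto-s$ as well. The *$\varepsilon$-jitter* of a process is obtained by adding independent uniform variables on $[-\varepsilon,\varepsilon]$ to its events.

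**Theorem 3.** *Let $d\ge2$. Each of the following has exactly the law of the transect of a motion invariant random Borel set in $\mathbb R^d$:*

*(a) a stationary renewal process whose waiting time has a finite mean and a density that is positive and continuous on $(0,\infty)$;*

*(b) the $\varepsilon$-jitter of a reversible codable process, for any $\varepsilon>0$.*

*In (b), the set can be taken ergodic if the process is symmetrically codable.*

**Corollary 1.** *Let $d\ge2$.*

*(a) There is an ergodic motion invariant set in $\mathbb R^d$ whose transect has intensity 1 and $V(L)=O(\log^2L)$ as $L\to\infty$.*

*(b) Every simple, stationary, reversible point process with $\lambda>0$ and finite second moments is a limit in law of transects of ergodic motion invariant sets. These can be chosen to have intensity $\lambda$ and $K$ functions that converge to $K$ at its continuity points.*

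The proof uses the classical Venetian blind construction. Such constructions go back to Besicovitch and Davies (1952), and Falconer (1986) used them to obtain sets with essentially arbitrary prescribed projections. Mattila (1986) constructed a set that has finite integralgeometric measure but does not behave like a rectifiable set. Falconer's theorem prescribes whether a line meets the set. Here we must also control how many times and where it does so, while preserving both motion invariance and the exact law along the line.

The idea is to begin by giving each line its own copy of the desired process. The union of these copies is far too large, since a line also meets the events belonging to other lines. We therefore repeatedly resample events within tiny intervals of their own lines, in a way that sometimes places them on a blind that is nearly invisible from other directions. In the limit, almost every line meets only its own events.

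## 6. *Application to models for the absorber catalog*

The simulations of Stein, Quashnock and Loh (2000) use four renewal processes. Three have gamma waiting times with shapes 1, 2 and 6, and the fourth has waiting time density $24/(2+x)^4$. By Theorem 3(a), each is exactly the transect of a motion invariant set in $\mathbb R^3$. For surfaces, the gamma family cannot be continued indefinitely.

**Corollary 2.** *There is an absolute constant $k_0$ such that, for integers $k\ge k_0$, no surface in any dimension has both the intensity and the $K$ function of a gamma renewal process of shape $k$.*

To prove this, take $\lambda=1$. The renewal process consists of every $k$th event of a Poisson process of rate $k$, so $V(L)^{1/2}\le(L/k)^{1/2}+1$. For $k\ge8$, this gives $V(L)\le L/2$ whenever $L\ge8$, and it also gives $\limsup V(L)/L\le1/k$. By (1) and Theorem 2 with $t=8$ and $\eta=1/2$, a surface with these second moments requires $1/k\ge c$.

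Theorem 1 also applies to solid absorbers. Suppose they are convex bodies of diameter at most $D$ whose boundaries form a surface and overlap in area 0. The number of bodies met by a segment differs from half the number of boundary crossings by at most the number of crossings within $D$ of its endpoints. That difference has bounded variance. The variance of the number of absorbers on a long segment therefore grows at least linearly, however regularly the bodies are arranged in space and however their shapes depend on their positions.

## 7. *Summary*

How regular a line of sight through a homogeneous and isotropic set can be depends on whether the set has $\sigma$-finite area. If it does, count variances grow at least linearly, and only systems of hyperplanes can have a zero in their spectral density. If it need not, hyperuniform transects exist, and every reversible process with finite second moments can be approximated together with its $K$ function.

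Some questions remain. We have not characterized all $K$ functions of surfaces. The constants in Theorem 2 come from a compactness argument, so we do not know whether shape 6 is already excluded. The sets in Theorem 3 are Borel and are not claimed to be closed, and we have proved ergodicity only in the symmetrically codable case.

## Appendix. *Proofs*

We call a measure $\mu$ on $\mathbb R^2\times(\mathbb R/\pi\mathbb Z)$ a *line system* if it is a sum, over a locally finite family of lines with repetitions allowed, of length measure on the line times a unit mass at its angle.

**Lemma 1.** *Let $\mu$ be a Radon measure and define $m_u$ by (2). Suppose that for almost every $u$ we have $m_u=M_{u,y}(ds)\,dy$, where the $M_{u,y}$ are integer-valued Radon measures that are vaguely continuous in $y$. Then $\mu$ is a line system.*

**Proof.** Let $F$ be the support of the spatial marginal $\mu_0$. Discard the countably many $u$ with $\mu\{\theta=u\}>0$. For the remaining $u$, the measures $m_u$ and $\mu_0$ are equivalent, so $m_u$ has support $F$.

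Fix such a $u$ for which the hypothesis holds. By continuity and integrality, every point has a rectangular neighborhood in which $M_{u,y}$ has constant mass. There $M_{u,y}=\sum_i\delta_{s_i(y)}$ for finitely many continuous functions $s_1\le s_2\le\cdots$. Thus $F$ is locally the union of their graphs, and lines of direction $u$ meet any compact part of $F$ a bounded number of times.

The same is true of a second direction $u'$. Along each graph, the coordinate orthogonal to $u'$ is therefore a continuous function that locally takes each value a bounded number of times. By Banach's indicatrix theorem it has locally bounded variation, and hence so does $s_i$. It follows that $F$ is rectifiable with locally finite length. Let $H$ be its length measure and $\theta_F$ its tangent angle.

Discard also the countably many $u$ with $H\{\theta_F=u\}>0$. Each $s_i$ is then absolutely continuous, because a singular part would give its graph tangent angle $u$ on a set of positive length. Consequently
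$$m_u=q_u|\sin(\theta_F-u)|\,H,$$
where $q_u(x)$ is the number of graphs through $x$. In particular $\mu_0\ll H$, so we can write $\mu=H(dx)\nu_x(d\theta)$.

By Fubini's theorem, for $H$-almost every $x$ the ratio
$$\frac{\int|\sin(\theta-u)|\,\nu_x(d\theta)}{|\sin\{\theta_F(x)-u\}|}$$
is an integer for almost every $u$. It is continuous for $\theta_F(x)<u<\theta_F(x)+\pi$, so it equals a constant integer $q(x)$. Letting $u\downarrow\theta_F(x)$ shows that $\nu_x=q(x)\delta_{\theta_F(x)}$. Hence, for each remaining $u$, the measure $\mu$ is locally the sum of the length measures on the graphs, marked by their tangent angles.

Orient each graph by increasing $y$. If a smooth function $\psi$ is supported in one of the rectangles, its derivative along each graph integrates to 0. A partition of unity then gives
$$\int\operatorname{sign}\{\sin(\theta-u)\}\;e_\theta\cdot\nabla\psi(x)\,\mu(dx,d\theta)=0$$
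for all $\psi\in C_c^\infty(\mathbb R^2)$ and almost every $u$.

Represent angles in $[0,\pi)$, and let $\rho$ be the angular marginal of the signed measure $(e_\theta\cdot\nabla\psi)\mu$. We have shown that $\rho((u,\pi))=\rho([0,u))$ for almost every $u$, which forces $\rho=0$. Thus $e_\theta\cdot\nabla_x\mu=0$ as a distribution, and $\mu$ is invariant under $(x,\theta)\mapsto(x+te_\theta,\theta)$.

It follows that $\mu$ is a mixture of length measures on complete lines. Every line in the support of the mixing measure lies in $F$. Since $F$ has locally finite length, these lines form a locally finite family. Their weights are values of $q$, so they are integers. ∎

The factorization in the next proof is due to Davidson (1974) and Krickeberg (1974).

**Lemma 2.** *Suppose a motion invariant random line system has crossing intensity $\lambda$ and $EN(1)^2<\infty$, with crossings counted by multiplicity. Then either $V(L)\ge vL^2$ for some $v>0$ and all $L$, or $V(L)\ge\lambda L$ for all $L$.*

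**Proof.** Given the $\sigma$-field of translation invariant events, $\mu$ has conditional mean $dx\,R(d\theta)$ for a random finite measure $R$. Let $N_\Theta$ count the lines with angle in $\Theta$ that cross a fixed segment of length $L$ and direction $u$. Its conditional mean is $L\int_\Theta|\sin(\theta-u)|R(d\theta)$.

The variance $v$ of $\int|\sin(\theta-u)|R(d\theta)$ does not depend on $u$. If $v>0$, the first alternative holds. Otherwise this integral is almost surely equal to $\lambda$ for all $u$. Since no $c_j$ vanishes, $R$ is then a nonrandom multiple of Lebesgue measure.

In the second case, let $\Theta$ and $\Theta'$ be disjoint. The mean measure of pairs of lines with angles in $\Theta\times\Theta'$ is locally finite and invariant under simultaneous translation. For two given distinct angles, translations act transitively on the pair of offsets. The mean measure is therefore Lebesgue measure in the offsets times a measure in the angles.

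It follows that $EN_\Theta N_{\Theta'}$ does not change if only the segment defining $N_{\Theta'}$ is translated. Averaging over translations and applying the mean ergodic theorem shows that $N_\Theta$ and $N_{\Theta'}$ are uncorrelated. For a partition of the angles into equal arcs $\Theta_i$, integrality now gives
$$V(L)=\sum_i\operatorname{var}N_{\Theta_i}\ge\sum_i\{EN_{\Theta_i}-(EN_{\Theta_i})^2\}.$$
The right side tends to $\lambda L$ as the arcs shrink. ∎

**Lemma 3.** *Suppose surfaces $\Xi_n$ have intensity 1, $\sup_nEN_n(1)^2<\infty$, and $S_n(\omega_n)\to0$ for a bounded sequence $\omega_n$. Along a subsequence, the associated measures $\mu^n$ converge in law to a motion invariant line system. Its crossing intensity is 1, and its variance function is at most $\limsup_nV_n$.*

**Proof.** By (3), the $\mu^n$ are tight. Let $\mu$ be a subsequential limit, which is motion invariant. Fix $u$. Along a further subsequence, $\mu^n$ and the measures $M^n_{u,y}$, for dyadic rational $y$, converge jointly in law to $\mu$ and integer-valued measures $M_y$. Proposition 1 and Fatou's lemma give
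$$E\{M_y(\phi)-M_{y'}(\phi)\}^2\le C_\phi|y-y'|^{3/2}\qquad\text{for }|y-y'|\le1.$$
Apply Kolmogorov's continuity theorem to a countable family of $\phi$ that is dense in $C_c(\mathbb R)$ and contains cutoffs for all intervals $[-j,j]$. Almost surely, $M_y$ extends to a vaguely continuous family indexed by $y\in\mathbb R$. The extension remains integer-valued.

For $\psi\in C_c(\mathbb R)$ and dyadic $h\in(0,1]$, Proposition 1 also gives
$$E\Big\{m_u^n(\phi\otimes\psi)-\sum_iM^n_{u,ih}(\phi)\int_{ih}^{(i+1)h}\psi\Big\}^2\le C\{S_n(\omega_n)+h^{3/2}\}.$$
By (2), $m_u$ is a continuous function of $\mu$. Letting $n\to\infty$ and then $h\to0$ shows that $m_u=M_y(ds)\,dy$ almost surely.

Since $u$ was arbitrary, Fubini's theorem and Lemma 1 show that $\mu$ is almost surely a line system. By continuity in $y$, $M_0$ is its crossing measure. The second moment bound gives convergence of mean counts, and Fatou's lemma gives the bound on the variance. ∎

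We will use the following consequence of (6). Suppose $\lambda=1$ and $S\ge c$ on $[-1,1]$, where $0<c\le1$. Then

$$V(L)\ge c'L\quad\text{for all }L>0, \tag{9}$$

with $c'$ an absolute multiple of $c$. For $L\ge1/2$, integrate (6) over $|\omega|\le1/(2L)$. For $L\le1/2$, use $V(L)\ge L-L^2$.

**Proof of Theorem 1.** Rescale so that $\lambda=1$. If $S$ has no zero, then (b) follows from lower semicontinuity and (9).

Suppose $S(\omega_0)=0$. Lemma 3, applied to a constant sequence, shows that $\mu$ is almost surely a line system. Part (b) follows from Lemma 2 and $V(L)\ge L-L^2$.

It remains to show that $\Xi$ is flat. By invariance, almost surely, almost every plane cuts the rectifiable part $\Xi'$ in a union of lines, up to length 0. By the coarea formula, the following holds for almost every $x\in\Xi'$ and almost every plane through $x$. The line of the section through $x$ is the intersection of that plane with the tangent hyperplane at $x$, and it lies in $\Xi'$ up to length 0.

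These lines take almost every direction in the tangent hyperplane, so the hyperplane lies in $\Xi'$ up to area 0. Since $\Xi'$ has locally finite area, such hyperplanes form a locally finite family. ∎

**Proof of Theorem 2.** Take $\lambda=1$. If the assertion about $S$ fails, there are surfaces with $V_n(L)\le(1-\eta)L$ on $[t,t+n]$ and $S_n(\omega_n)<1/n$ for some $|\omega_n|\le1$. They satisfy $EN_n(1)^2\le t+t^2$. Lemma 3 then gives a line system of intensity 1 with $V(L)\le(1-\eta)L$ for all $L\ge t$. This contradicts both alternatives of Lemma 2. The assertion about $V$ follows from (9). ∎

We next give the version of the Venetian blind that we need.

**Lemma 4.** *For every $\eta>0$ there are a finite union of closed segments $B\subset\mathbb R^2$ and an open set $U$, with $B\subset U\subset(-2,2)\times(-1/8,1/8)$, such that*

*(i) $B$ meets every line $x_1=x_0+vx_2$ with $|x_0|\le1$ and $|v|\le1/4$;*

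*(ii) for every $t\in[0,1]$, the set $\{x_2-tx_1:x\in U\}$ has measure at most $\eta$.*

**Proof.** Take an integer $n\ge7/\eta$ and let $B_0=[-1,1]\times\{0\}$. The width of a segment will mean its extent in $x_1$. For $0\le i<n$, suppose $B_i$ satisfies (i) and consists of finitely many segments of slope $i/n$ and total width $2(1+1/n)^i\le6$.

For $i/n\le t\le(i+1)/n$, the image of $B_i$ under $x_2-tx_1$ has measure at most $6/n$. Choose an open neighborhood $U_i$ of $B_i$ whose image has measure at most $7/n$ for all these $t$. Take it inside $U_{i-1}$, or inside the stated rectangle if $i=0$.

Cut $B_i$ into short pieces. Replace each piece by a segment with the same midpoint, slope $(i+1)/n$ and $1+1/n$ times the width. If the pieces are short enough, the resulting set $B_{i+1}$ lies in $U_i$.

A segment of width $w$ and slope $t$ is mapped by $x_1-vx_2$ onto an interval of length $w(1-vt)$, centered at the image of its midpoint. For $0\le t\le1$ and $|v|\le1/4$,
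$$(1+1/n)(1-vt-v/n)\ge1-vt,$$
so $B_{i+1}$ satisfies (i). Take $B=B_n$ and $U=U_{n-1}$. ∎

**Proof of Theorem 3.** Every step below is a Borel operation that commutes with motions.

*The initial assignment.* The renewal process in (a) is reversible and codable. Indeed, its forward recurrence time is a stationary Markov process that converges to equilibrium in total variation (Asmussen 2003, Chapter VII). The process is therefore absolutely regular, and so Bernoulli (Friedman and Ornstein 1970). Every Bernoulli flow is a factor of the Bernoulli flow of infinite entropy, which is the flow of $\Pi$ (Ornstein 1974). A factor map has a version that is exactly equivariant on an invariant set of probability 1 (Zimmer 1984, Appendix B).

Take a motion invariant Poisson process of hyperplanes with heights and labels, normalized so that its trace on a fixed line is a copy of $\Pi$. Apply the coding $\Phi$ to the trace on each line. If $\Phi$ is not symmetric, orient the lines by the sign of their inner product with a single independent uniform unit vector. By reversibility, a fixed line receives the correct law.

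In case (b), call the resulting events *anchors*, and take a second, independent hyperplane process. For each anchor $z$, find the crossing $z'$ of least height in its Voronoi interval on the line, and let $W$ be the label of that crossing. Place an event at signed distance $\varepsilon(2W-1)$ from $z$ in the direction of $z'$. Given the anchors on a fixed line, these displacements are independent and uniform.

*Cells.* Let $A_1,A_2,\ldots$ list a countable dense set of invertible $d\times d$ matrices, each infinitely often. At stage $j$, scatter copies of $r_jA_j[-1,1]^d$ with uniform rotations and Poisson centers of intensity $r_j^{-d}$, independently of everything earlier. Delete every copy that meets another, and call the rest *cells*. Each cell carries coordinates in which it is $[-1,1]^d$.

In these coordinates, a direction is *steep* if it is proportional to $(v_1,1,v_3,\ldots,v_d)$ with all $|v_i|<1/4$. It is *shallow* if it is proportional to a vector $(1,t,\ldots)$ with $0<t<1$. If a steep line crosses $\{x_2=0\}$ at a point with all $|x_i|<1/4$, we call its part with $|x_2|\le1/2$ a *chord*. We parametrize a chord by $x_2$, so the uniform density on it is 1.

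Give each cell three independent variables: a vector $\zeta$ uniform on $[-1/4,1/4]^2$, a coin with success probability $1/6$, and a uniform variable on $[0,1]$. With $B_j$ and $U_j$ obtained from Lemma 4 for $\eta=\eta_j$, define in cell coordinates
$$\text{screen}=(B_j+\zeta)\times[-1,1]^{d-2},\qquad \text{halo}=(U_j+\zeta)\times(-2,2)^{d-2}.$$

In a shallow direction with slope $t$, the function $x_2-tx_1$ is constant along lines. By Lemma 4(ii), the projection of the halo in that direction has area at most $C_d\eta_j$. Consider the expected number of stage $j$ cells for which a fixed unit segment is shallow and meets the halo. By Campbell's formula, it is at most $C(A_j,r_j)\eta_j$.

Choose the constants in the order $r_1,\eta_1,r_2,\eta_2,\ldots$ so that this expectation is at most $2^{-j}$. Also make the cell diameters summable, with the sum after stage $j$ less than the distance from a stage $j$ screen to the complement of its halo.

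*Resampling.* Consider a chord whose first two coordinates satisfy $x_1=x_0+vx_2$, and put $w=\zeta_1-v\zeta_2$. Then $|w|\le5/16$, so $|x_0-w|<1$. By Lemma 4(i), the chord meets the screen. Its first intersection has $x_2=\zeta_2+\beta(w)$ for a measurable function $\beta$ with $|\beta|\le1/8$. The pair $(w,\zeta_2)$ has density at most 4, so this coordinate has a density $q\le4(5/8)<3$.

Call an event a *candidate* if it lies on a chord of its line while its two neighboring events lie on no chord. Moving a candidate within its chord changes neither the order of the events nor which of them are candidates.

On a fixed line, condition on the chords, on the positions of all events that are not candidates, and on which chords hold candidates. In case (b), condition also on the anchors and on which anchor belongs to each event. The candidates are then independent, with densities $g$ on their chords that are determined by the conditioning:

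- in case (a), $g(s)$ is proportional to $f(s-s_-)f(s_+-s)$, where $f$ is the waiting time density and $s_\pm$ are the neighbors;
- in case (b), $g$ is uniform on the part of the chord within $\varepsilon$ of the anchor.

Express $g$ in the chord parameter. If $g\ge1/2$ on the whole chord, move the candidate as follows. When the coin of its cell succeeds, move it to the first intersection with the screen. Otherwise, use the uniform variable of the cell and the quantile transform to draw its position from the density $\frac65(g-q/6)$. Leave all other events where they are.

The new position has density $g$. Distinct candidates on a line use distinct cells, so their new positions are independent. Each stage therefore preserves the law of the events on a fixed line, jointly with the anchors in case (b).

The displacements are uniformly summable, so every event converges. Let $M_\ell$ be the limiting configuration on the line $\ell$. For fixed $\ell$, it has the required law. In particular, distinct events almost surely have distinct limits, and in case (b) each limit is at distance less than $\varepsilon$ from its anchor.

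*Separation of the lines.* We claim that a fixed line $\ell$ almost surely has two properties.

(A) Any bounded part of $\ell$ meets halos of cells in which $\ell$ is shallow at only finitely many stages.

(B) For every $x\in M_\ell$ and every direction $u'$ not parallel to $\ell$, there are infinitely many stages at which $x$ belongs to the halo of a cell in which $u'$ is shallow.

Property (A) follows from the choice of $\eta_j$ and the Borel–Cantelli lemma.

For (B), note that some invertible linear change of coordinates makes $\ell$ steep and $u'$ shallow, and that both conditions are open. Hence there are a matrix $A$ in our list, a neighborhood $O$ of $u'$, and a nonempty open set of cell rotations for which $\ell$ is steep and every direction in $O$ is shallow. Countably many such $O$ cover the directions not parallel to $\ell$. It suffices to treat one $O$ and one event.

At the stages with $A_j=A$, the cell processes are rescaled copies of a single process with a finite range of dependence. The probability that a given point of $\ell$ lies on a chord of a suitably rotated cell is a positive constant. So is the probability that a given point lies in no cell.

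The event and its two neighbors converge to distinct limits. For all large such $j$, their mutual distances therefore exceed the range of dependence. Also, for all large $j$, we have $g\ge1/2$ on any stage $j$ chord containing the event. In case (a) this holds because $f$ is positive and continuous, and in case (b) because the limit is interior to the jitter interval.

Thus, given the earlier stages, the probability that the event is moved to a screen for which all of $O$ is shallow is eventually bounded below along these stages. By Lévy's conditional Borel–Cantelli lemma, this happens infinitely often. Each time, the later displacements are too small to take the limit out of the halo. This proves (B).

Call a line *good* if the construction is defined on it and (A) and (B) hold. Goodness is motion invariant. It is also a Borel condition, since (B) says that certain countable families of open sets cover a $\sigma$-compact set of directions. Define
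$$\Xi=\bigcup_{\ell\text{ good}}M_\ell .$$

Suppose $\ell$ and $\ell'$ are distinct good lines and some $x\in M_\ell$ lies on $\ell'$. The lines are then not parallel. Property (B) for $\ell$ shows that, at infinitely many stages, $\ell'$ meets at $x$ the halo of a cell in which it is shallow. This contradicts (A) for $\ell'$.

Hence $\Xi\cap\ell=M_\ell$ for every good $\ell$, and each point of $\Xi$ comes from exactly one good line. The set $\Xi\subset\Omega\times\mathbb R^d$ is thus an injective Borel image of a Borel set, so it is Borel by the Lusin–Souslin theorem. A fixed line is almost surely good, so the transect has the required law.

If $\Phi$ is symmetric, the orienting vector is not used. The construction then depends only on independent Poisson processes of isotropic hyperplanes and of cells. Translations act on these in a mixing way, so $\Xi$ is ergodic. ∎

**Proof of Corollary 1.** For (a), consider a point of $\Pi$ at location $s$. Let $a$ and $b$ be the distances from $s$ to the nearest locations on its left and right that have smaller height. Keep $s$ if $\lfloor a+b\rfloor>\lfloor a\rfloor+\lfloor b\rfloor$. This is a symmetric coding.

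Divide $[-1/2,3/2]$ into intervals of length $1/4$, and let $Y$ be the largest of their minimum heights. A point over $[0,1]$ with height above $Y$ has $a+b<1$ and is not kept. Hence $N(1)\le\Pi([0,1]\times(0,Y])$, which has moments of all orders.

Call the open interval between two locations a *gap* if all locations inside it are higher than both endpoints. A gap of length $l$ contains exactly $\lfloor l\rfloor$ kept points. This is clear if $l<1$. Otherwise, split the gap at its lowest point into gaps of lengths $a$ and $b$. That point contributes $\lfloor a+b\rfloor-\lfloor a\rfloor-\lfloor b\rfloor$ to the count. After finitely many splits all lengths are below 1, and the contributions telescope.

For $L>2$, call a location in $(0,L)$ a *record* if it is lower than everything between it and 0, or lower than everything between it and $L$. Consecutive records bound gaps, and records accumulate only at the two endpoints. The distances of the records taken from either endpoint form a Poisson process of intensity $ds/s$. The number $R$ of records in $[1,L-1]$ therefore has $ER^2=O(\log^2L)$.

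By the count for gaps, $|N(L)-L|$ is at most $2R+5$ plus the number of kept points in $[0,1]\cup[L-1,L]$. Hence $\lambda=1$ and $V(L)=O(\log^2L)$. Jittering changes $N(L)$ by a variable with bounded second moment, so (a) follows from Theorem 3(b).

For (b), cut $\mathbb R$ at the locations of the points of $\Pi$ with height at most $\varepsilon$. In each resulting interval, use the label of the lowest interior point to generate an independent copy of the given process. Lay the copy down starting from the endpoint of smaller height. This coding is symmetric. By stationarity and reversibility, the process on each interval has the given law conditionally on the cuts, so the intensity is $\lambda$. By Theorem 3(b), its $\varepsilon$-jitter is the transect of an ergodic motion invariant set.

The number $J$ of cuts in $[-1,L+1]$ satisfies $E\{(J+1)^2;J\ge1\}\to0$ as $\varepsilon\to0$. The event that there is a cut therefore makes a vanishing contribution to both the law and the second moment of the counts. On its complement, for $\varepsilon\le1$, we have a jitter of the given process, with $N(L)$ dominated by the unjittered count in $[-1,L+1]$.

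Thus the laws converge, and so does $V(L)$ for every $L$. By (1), the integrals of the $K$ functions converge. Since these functions are nondecreasing, they converge at every continuity point of $K$. ∎
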